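# ON THE RISK SET OF TWO BALLS IN A PERIMETER-TYPE DISTANCE

Claude

*Autonomous unpublished manuscript*

The perimeter excess of a risk set is the amount by which the $l_p$-length of its lower boundary exceeds that of the diagonal. For $p\in(1,\infty)$, Österreicher [12] proved that its square root is a distance between probability distributions. Hence, if two balls of radius $\eta\delta/2$, $0<\eta<1$, have centres at distance $\delta$, every pair drawn from them has excess at least $(1-\eta)^2\delta^2$. We show that no bound of this order holds for the composite problem of testing one ball against the other. For fixed $p$ and $\eta$, with $\eta^{-2}$ not an integer, the least possible excess has exact order $\delta^{2+2/n}$ as $\delta\downarrow0$, where $n=\lfloor\eta^{-2}\rfloor$. The divergence retained between the balls by the best quantizer with $k$ outputs has the same worst-case order, with $n=\lfloor(k-1)\eta^{-2}\rfloor$, provided $(k-1)\eta^{-2}$ is not an integer. Both results also hold for the Hellinger and Jensen–Shannon distances.

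The perimeter was introduced in [11] to construct least favourable distributions for composite hypotheses. The distance property was proved for $p=2$ by Kafka, Österreicher and Vincze [8]. After [12] it was extended to further parameters by Österreicher and Vajda [13] and strengthened to a Hilbert space embedding by Fuglede [5]. Variation balls possess least favourable pairs (Huber [6], Huber and Strassen [7]), and for them no perimeter is lost. Hellinger balls do not, as Birgé observed (see Rieder [15]). Single-sample minimax tests between $f$-divergence balls are treated by Fauß, Zoubir and Poor [4], but we know of no earlier determination of the size of the loss. Quantization costs at most a logarithmic factor for simple hypotheses (Bhatt, Nazer, Ordentlich and Polyanskiy [1]; Pensia, Jog and Loh [14]) and for variation balls [14]. For the balls considered here it can cost a power of $\delta$.

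## 1. INTRODUCTION

Let $f:\mathbb R_+\to\mathbb R$ be continuous and convex, and assume

(F1) $f(u)\sim c_1(u-1)^2$ as $u\to1$, for some $c_1\in(0,\infty)$,

(F2) $u f(1/u)=f(u)$ for all $u>0$.

Put $\varphi(x,y)=y f(x/y)$ for $y>0$ and $\varphi(x,0)=x f(0)$. Then $\varphi$ is continuous, convex, symmetric and positively homogeneous on $\mathbb R_+^2$. The function $\psi(t)=\varphi(1+t,1-t)$ is even and convex on $[-1,1]$. For distributions $Q_0,Q_1$ on a measurable space $(\Omega,\mathcal A)$, with $\mu$-densities $q_0,q_1$, write
$$I_f(Q_0,Q_1)=\int\varphi(q_0,q_1)\,d\mu,\qquad \rho=\sqrt{I_f}.$$
Our last assumption is

(F3) $\rho$ satisfies the triangle inequality on every measurable space.

The Theorem of [12] states that (F3) holds for
$$f_p(u)=(1+u^p)^{1/p}-2^{1/p-1}(1+u),\qquad p\in(1,\infty).$$
These functions also satisfy (F2), and (F1) with $c_1=(p-1)2^{1/p-3}$. Other examples are $(\sqrt u-1)^2$ and the generator of the Jensen–Shannon divergence [2].

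We write $Ph=\int h\,dP$. A test is a measurable function $T:\Omega\to[0,1]$. The risk set $R(P_0,P_1)$ consists of all points $(P_0T,1-P_1T)$. It is convex and contains the diagonal from $(0,1)$ to $(1,0)$. Its lower boundary is the curve
$$u\mapsto\bigl(u-H(u),\ 1-u-H(u)\bigr),\qquad u\in[0,1],\tag{1}$$
where $H$ is the function
$$H_{P_0,P_1}(u)=\sup\Bigl\{\tfrac12(P_1T-P_0T):\ \tfrac12(P_0T+P_1T)=u\Bigr\}.$$
This function is concave and lies between $0$ and $\min(u,1-u)$. Both properties pass to infima, and they imply $|H'|\le1$.

**Definition.** Let $\mathcal P_0,\mathcal P_1$ be nonempty sets of distributions. The *excess* of the testing problem $(\mathcal P_0,\mathcal P_1)$ is
$$L(\mathcal P_0,\mathcal P_1)=\int_0^1\psi(H'(u))\,du,\qquad H=\inf_{P_i\in\mathcal P_i}H_{P_0,P_1}.$$
A *$k$-quantizer* is a Markov kernel $K$ from $\Omega$ to a set of at most $k$ points. With $KP$ denoting the distribution of the output, put
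$$S_k(\mathcal P_0,\mathcal P_1)=\sup_K\ \inf_{P_i\in\mathcal P_i}I_f(KP_0,KP_1).$$

Given $Q_0,Q_1$ with $\rho(Q_0,Q_1)=\delta$ and given $\eta\in(0,1)$, we consider the convex sets
$$\mathcal B_i=\{P:\rho(P,Q_i)\le\eta\delta/2\},\qquad i=0,1.$$

**Remark 1.** By (F3),
$$I_f(P_0,P_1)\ge(1-\eta)^2\delta^2\qquad\text{for all }P_0\in\mathcal B_0,\ P_1\in\mathcal B_1.\tag{2}$$
We ask how much of (2) remains true for $L(\mathcal B_0,\mathcal B_1)$ and $S_k(\mathcal B_0,\mathcal B_1)$.

## 2. THE MAIN RESULT

We begin with some elementary facts. Let
$$\Delta(Q_0,Q_1)=\int\frac{(q_1-q_0)^2}{q_0+q_1}\,d\mu .$$

**Lemma 1.** *(a) There is a continuous function $\gamma:[-1,1]\to(0,\infty)$ with $\gamma(0)=2c_1$ such that*
$$\varphi(x,y)=\gamma\Bigl(\frac{x-y}{x+y}\Bigr)\frac{(x-y)^2}{x+y}\qquad(x+y>0).$$
*Thus $\gamma_-\Delta\le I_f\le\gamma_+\Delta$, where $\gamma_-=\min\gamma$ and $\gamma_+=\max\gamma$.*

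*(b) $\varphi(x,y)\le2\varphi(x,z)+2\varphi(z,y)$ for all $x,y,z\ge0$.*

*(c) If a test satisfies $P_0T\le\alpha<\beta\le P_1T$ for all $P_i\in\mathcal P_i$, then $H\bigl(\frac{\alpha+\beta}2\bigr)\ge\frac{\beta-\alpha}2$.*

*(d) If $\mathcal P_0,\mathcal P_1$ are convex, then $L(\mathcal P_0,\mathcal P_1)\ge S_2(\mathcal P_0,\mathcal P_1)$.*

**Proof.** (a) Take $\gamma(t)=\psi(t)/(2t^2)$. By (F1) it extends continuously to $0$. By (F1) and convexity, $f$ is positive away from $1$, so $\gamma$ is positive.

(b) By (a), the two-point distributions $(\varepsilon x,1-\varepsilon x)$ and $(\varepsilon y,1-\varepsilon y)$ have divergence $\varepsilon\varphi(x,y)+O(\varepsilon^2)$. Letting $\varepsilon\downarrow0$ in (F3) gives the triangle inequality for $\sqrt\varphi$, and (b) follows.

(c) The point $(\alpha,1-\beta)$ lies in the convex hull of $(P_0T,1-P_1T)$ and the diagonal. It therefore belongs to every $R(P_0,P_1)$.

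(d) A 2-quantizer $K$ is given by a test $T$. Suppose $\inf I_f(KP_0,KP_1)>0$. The intervals $\{PT:P\in\mathcal P_i\}$ then have disjoint closures, so we may assume $\alpha=\sup P_0T<\beta=\inf P_1T$. Put $u=(\alpha+\beta)/2$. Jensen's inequality on $[0,u]$ and on $[u,1]$, followed by (c), gives
$$L\ge u\,\psi\Bigl(\frac{H(u)}u\Bigr)+(1-u)\,\psi\Bigl(\frac{H(u)}{1-u}\Bigr)\ge\varphi(\alpha,\beta)+\varphi(1-\alpha,1-\beta).$$
By continuity the right side is at least $\inf I_f(KP_0,KP_1)$. $\square$

**Interpretation of the excess.** With $H$ as in the Definition, (1) is the lower boundary of
$$\bigcap_{P_i\in\mathcal P_i}R(P_0,P_1),$$
the risk set of the composite problem. No test can guarantee a pair of error probabilities below this curve. For $f=f_p$ we have $\psi(t)=\|(1+t,1-t)\|_p-2^{1/p}$. Hence $L$ is the $l_p$-length of the curve minus that of the diagonal, and for simple hypotheses it is the divergence studied in [12]. If a least favourable pair exists, its risk set is the intersection, and then $L=\min I_f(P_0,P_1)$.

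**Remark 2.** The limiting function $f_\infty(u)=|u-1|/2$ does not satisfy (F1). Here $L=2\max H$, and Lemma 1(c), applied to the indicator of $\{q_1>q_0\}$, gives $L(\mathcal B_0,\mathcal B_1)\ge(1-\eta^2/2)\delta^2$. So (2) does extend to the composite risk set when $p=\infty$. The following theorem shows that it does so for no finite $p$.

**Theorem.** *Let $f$ satisfy (F1)–(F3), for instance $f=f_p$ with $p\in(1,\infty)$, and fix $\eta\in(0,1)$. Let the infima below run over all measurable spaces and all $Q_0,Q_1$ with $\rho(Q_0,Q_1)=\delta$.*

*(i) If $\eta^{-2}$ is not an integer and $n=\lfloor\eta^{-2}\rfloor$, then*
$$\inf L(\mathcal B_0,\mathcal B_1)\asymp\delta^{2+2/n}\qquad(\delta\downarrow0).$$

*(ii) If $k\ge2$, $(k-1)\eta^{-2}$ is not an integer and $n=\lfloor(k-1)\eta^{-2}\rfloor$, then*
$$\inf S_k(\mathcal B_0,\mathcal B_1)\asymp\delta^{2+2/n}\qquad(\delta\downarrow0).$$

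*The implied constants depend only on $f$, $\eta$ and $k$. In both cases the order is attained on a space of $n+2$ points.*

Thus the exponent in (i) is $4$ for $\eta^2\in(\frac12,1)$, it is $3$ for $\eta^2\in(\frac13,\frac12)$, it is $\frac83$ for $\eta^2\in(\frac14,\frac13)$, and so on.

Put $\ell=k-1$, with $\ell=1$ in case (i). The assumptions give $\ell\le n$ and $\ell/(n+1)<\eta^2<\ell/n$. In view of Lemma 1(d), the Theorem follows from Lemmas 3 and 4 below.

Geometric grids of thresholds, and examples that spread the divergence evenly over many scales, are used for simple hypotheses in [1] and [14]. The statistic in Lemma 3 is in the spirit of the tests of Le Cam and Birgé between Hellinger balls (see [10], Chapter 16). We first record a form of the standard device of unbiased random rounding.

**Lemma 2.** *Let $n\ge1$ and $\delta\in(0,1)$. There is a partition of $[-1,1]$ into $n$ intervals with the following property. Suppose the nonzero values of a measurable function $h$ lie in $\ell\ge1$ chosen intervals. Then there is an $(\ell+1)$-quantizer $K$ with real output $Y$ such that*
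$$E[Y\mid\omega]=h(\omega),\qquad E[Y^2\mid\omega]\le\delta^{-2/n}\bigl(h(\omega)^2+\delta|h(\omega)|+\delta^2\bigr).\tag{3}$$
*The summand $\delta^2$ is needed only if $n$ is odd and the middle interval is chosen. For all distributions $P_0,P_1$,*
$$\Delta(KP_0,KP_1)\ge\delta^{2/n}\,\frac{(P_1h-P_0h)^2}{2(P_0+P_1)h^2+4\delta^2}.\tag{4}$$

**Proof.** Use the endpoints $\pm\delta^{2j/n}$ for integers $0\le j<n/2$, together with $0$ if $n$ is even. For odd $n$ the middle interval has endpoints $\pm b$, where $b=\delta^{1-1/n}$. For every other interval $J$, let $y_J$ be its endpoint of larger modulus. Then
$$|y_J|\le\delta^{-2/n}\max(|x|,\delta)\qquad(x\in J).$$

If $h(\omega)=0$, output $0$. If $h(\omega)\ne0$ lies in a chosen interval $J$ other than the middle one, output $y_J$ with probability $h(\omega)/y_J$ and $0$ otherwise. The mean is $h(\omega)$ and the second moment is $|y_Jh(\omega)|$. This proves (3), with at most $\ell+1$ outputs, when no middle interval is chosen.

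If the middle interval is chosen, first leave the values of $h$ in it unchanged and treat the other values as before. Then replace every resulting $y\in[-b,b]$, including $0$, by $\pm b$ with probabilities $(1\pm y/b)/2$. This preserves the mean, and the outputs $\pm b$ contribute at most $b^2=\delta^{-2/n}\delta^2$ to the second moment. There are at most $(\ell-1)+2$ outputs.

By the Cauchy–Schwarz inequality,
$$(P_1h-P_0h)^2\le\Delta(KP_0,KP_1)\,\bigl(E_{P_0}Y^2+E_{P_1}Y^2\bigr).$$
Since $h^2+\delta|h|+\delta^2\le2(h^2+\delta^2)$, this gives (4). $\square$

**Lemma 3.** *Let $1\le\ell\le n$ and $\eta^2<\ell/n$. There is $c>0$, depending only on $f$, such that for all $Q_0,Q_1$ with $\rho(Q_0,Q_1)=\delta\in(0,1)$,*
$$S_{\ell+1}(\mathcal B_0,\mathcal B_1)\ge c\,(\ell/n-\eta^2)^2\,\delta^{2+2/n}.$$

**Proof.** For $t\in[-1,1]$ and $z\in\mathbb R$ put
$$V_t(z)=\inf\{2\varphi(x_1,1+t)+2\varphi(x_0,1-t):\ x_0,x_1\ge0,\ x_1-x_0=z\}.$$
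This is a finite convex function of $z$, and $V_t(0)\ge\psi(t)$ by Lemma 1(b). For $t\ne0$ let $-g(t)$ be its right derivative at $z=0$, and put $g(0)=0$. Since $V_t(z)$ is upper semicontinuous in $t$, the function $g$ is Borel.

The supporting line at $z=0$ gives, for $m=1$ and all $x_0,x_1\ge0$,
$$g(t)(x_1-x_0)\ge m\psi(t)-2\varphi\bigl(x_1,m(1+t)\bigr)-2\varphi\bigl(x_0,m(1-t)\bigr).\tag{5}$$
For $t=0$ this is trivial. By homogeneity and continuity, (5) holds for all $m\ge0$. Inserting $m=1$ and $(x_1,x_0)=(1\pm t,1\mp t)$ yields $\psi(t)\le2t\,g(t)\le3\psi(t)$. Hence $|g(t)|\le3\gamma_+|t|$.

Let $M=(Q_0+Q_1)/2$. From now on $t:\Omega\to[-1,1]$ denotes a fixed version of $dQ_1/dM-1$. Put $G=g(t)/(3\gamma_+)$, so that $|G|\le|t|\le1$. Given $P_i\in\mathcal B_i$, let $m,x_0,x_1$ be the densities of $M,P_0,P_1$ with respect to their sum. Integrating (5) over $A\in\mathcal A$ gives
$$3\gamma_+\bigl(P_1(G1_A)-P_0(G1_A)\bigr)\ge\int_A\psi(t)\,dM-\eta^2\delta^2.\tag{6}$$

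Next,
$$x\le2q+2(\sqrt x-\sqrt q)^2\le2q+2\frac{(x-q)^2}{x+q},$$
and therefore $P_it^2\le2Q_it^2+2\Delta(P_i,Q_i)$. As $(Q_0+Q_1)t^2=\Delta(Q_0,Q_1)$, we obtain
$$(P_0+P_1)G^2\le3\delta^2/\gamma_-.\tag{7}$$

We have $\int\psi(t)\,dM=\delta^2$. So we can choose $\ell$ of the $n$ intervals of Lemma 2 such that the preimage $A$ of their union under $G$ satisfies $\int_A\psi(t)\,dM\ge\ell\delta^2/n$. The function $h=G1_A$ does not depend on $P_0,P_1$, and (6) gives
$$P_1h-P_0h\ge\frac{(\ell/n-\eta^2)\,\delta^2}{3\gamma_+}.\tag{8}$$
Now insert (7) and (8) into (4) and use Lemma 1(a). $\square$

**Lemma 4.** *Let $1\le\ell\le n$ and $\ell/(n+1)<\eta^2<1$. There is a constant $C$ such that, for every sufficiently small $\delta>0$, some $Q_0,Q_1$ on $n+2$ points satisfy $\rho(Q_0,Q_1)=\delta$ and*
$$L(\mathcal B_0,\mathcal B_1)\le C\delta^{2+2/n},\qquad S_{\ell+1}(\mathcal B_0,\mathcal B_1)\le C\delta^{2+2/n}.$$

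**Proof.** The centres will differ by a sum of $n+1$ almost orthogonal steps, any $\ell$ of which can be removed without leaving the balls.

*Construction.* Let $\lambda$ be Lebesgue measure on $[0,1]$. For $s\in\mathbb R$ put
$$u(s)=\frac{e^s}{1+e^s},\qquad \sigma(s)=\sqrt{u(s)(1-u(s))},\qquad \zeta_s=\frac{1_{[0,u(s)]}-u(s)}{\sigma(s)}.$$
Each $\zeta_s$ is nonincreasing, and direct computation gives
$$\lambda\zeta_s=0,\qquad\lambda(\zeta_s\zeta_{s'})=e^{-|s-s'|/2},\qquad\|\zeta_s\|_\infty=e^{|s|/2}.\tag{9}$$

Choose $\theta\in(0,1)$ with $\frac{1+\theta}{1-\theta}\cdot\frac{\ell}{n+1}<\eta^2$. By Lemma 1(a) there is $\tau\in(0,1)$ such that
$$(1-\theta)c_1(x-y)^2\le\varphi(x,y)\le(1+\theta)c_1(x-y)^2\qquad(x,y\in[1-\tau,1+\tau]).$$
For a small parameter $\kappa\in(0,1)$ let
$$s_j=(2j-n)\log(1/\kappa)\quad(j=0,\dots,n),\qquad a=\frac{\tau\kappa^{n/2}}{n+1}.$$
The points $u_j=u(s_j)$ cut $[0,1]$ into $n+2$ intervals, which we take as the points of our space. For $w\in[0,1]^{n+1}$ put
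$$z_w=a\sum_{j=0}^nw_j\zeta_{s_j},\qquad P_0^w=(1-z_w)\lambda,\qquad P_1^w=(1+z_w)\lambda .$$
By (9) we have $|z_w|\le\tau$, and these are probability distributions. Let $Q_i=P_i^{(1,\dots,1)}$ and $\delta=\rho(Q_0,Q_1)$.

Since $\lambda(\zeta_{s_i}\zeta_{s_j})=\kappa^{|i-j|}$,
$$4(1-\theta)c_1(n+1)\,a^2\le\delta^2\le4(1+\theta)c_1(n+1)^2a^2.\tag{10}$$
Thus $\delta^2\asymp a^2\asymp\kappa^n$ and $a^2\kappa\asymp\delta^{2+2/n}$. As $\delta$ depends continuously on $\kappa$, all sufficiently small values of $\delta$ occur.

Call $w$ *admissible* if at most $\ell$ of its coordinates differ from $1$. For such $w$,
$$I_f(P_i^w,Q_i)\le(1+\theta)c_1a^2\,\ell\,(1+\ell\kappa).$$
By (10) and the choice of $\theta$, this is at most $\eta^2\delta^2/4$ once $\kappa$ is small. Hence $P_i^w\in\mathcal B_i$ for every admissible $w$. It remains to bound $L$ and $S_{\ell+1}$ by constant multiples of $a^2\kappa$.

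*The excess.* Given $s$, let $s_j$ be a nearest point among $s_0,\dots,s_n$. Then $|s-s_i|\ge\log(1/\kappa)$ for all $i\ne j$. Take $w_j=0$ and $w_i=1$ for $i\ne j$. Since $(P_0^w+P_1^w)/2=\lambda$ and $z_w$ is nonincreasing, (9) gives
$$H(u(s))\le\int_0^{u(s)}z_w\,d\lambda=a\,\sigma(s)\sum_{i\ne j}e^{-|s-s_i|/2}.$$
By the Cauchy–Schwarz inequality,
$$\frac{H(u(s))^2}{\sigma(s)^2}\le na^2\sum_{i=0}^ne^{-|s-s_i|}\,1\{|s-s_i|\ge\log(1/\kappa)\}.$$
Concavity gives $-H(u)/(1-u)\le H'(u)\le H(u)/u$, so $|H'(u(s))|\le H(u(s))/\sigma(s)^2$. Moreover $du=\sigma(s)^2\,ds$. Therefore
$$L\le2\gamma_+\int_0^1H'(u)^2\,du\le2\gamma_+\int_{\mathbb R}\frac{H(u(s))^2}{\sigma(s)^2}\,ds\le4\gamma_+n(n+1)\,a^2\kappa .$$

*The quantizers.* Let $K$ be an $(\ell+1)$-quantizer, and let $K_y(\omega)$ be the probability of output $y$. Discard outputs with $\lambda K_y=0$ and define a linear map into Euclidean space by
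$$\Pi z=\Bigl(\lambda(zK_y)\big/\sqrt{\lambda K_y}\Bigr)_y .$$
Then
$$\Delta(KP_0^w,KP_1^w)=2|\Pi z_w|^2,\qquad\langle\Pi z,\Pi1\rangle=\lambda z.$$
The vectors $v_j=\Pi\zeta_{s_j}$ are orthogonal to the unit vector $\Pi1$, so they span a space of dimension at most $\ell$. For $i<j$,
$$\sigma(s_i)\sigma(s_j)\langle v_i,v_j\rangle=u_i(1-u_j)-\langle\Pi1_{[0,u_i]},\Pi1_{(u_j,1]}\rangle\le u_i(1-u_j),$$
because $\Pi$ maps nonnegative functions to nonnegative vectors. Consequently
$$\langle v_i,v_j\rangle\le\kappa^{|i-j|}\le\kappa\qquad(i\ne j).\tag{11}$$

Let $\xi$ be an extreme point of the polytope $\{\xi\in[-1,1]^{n+1}:\sum\xi_jv_j=0\}$. The vectors $v_j$ with $|\xi_j|<1$ are linearly independent, since a linear relation among them would allow $\xi$ to be moved in two opposite directions. Hence $w=(|\xi_j|)_j$ is admissible.

Put $v=\sum\xi_j^+v_j=\sum\xi_j^-v_j$, so that $\Pi z_w=2av$. Using $\xi_j^+\xi_j^-=0$ and (11),
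$$|v|^2=\sum_{i\ne j}\xi_i^+\xi_j^-\langle v_i,v_j\rangle\le\kappa\Bigl(\sum_i\xi_i^+\Bigr)\Bigl(\sum_j\xi_j^-\Bigr)\le\frac{(n+1)^2\kappa}4 .$$
Thus $I_f(KP_0^w,KP_1^w)\le2\gamma_+(n+1)^2a^2\kappa$. Since $K$ was arbitrary, the lemma is proved, and with it the Theorem. $\square$

**Remark 3.** If $(k-1)\eta^{-2}=N$ is an integer, Lemma 3 applies with $n=N-1$ and Lemma 4 with $n=N$. The infimum in (ii), and for $k=2$ that in (i), then lies between constant multiples of $\delta^{2+2/(N-1)}$ and $\delta^{2+2/N}$. So a power of $\delta$ is lost at these radii too, but we do not determine the exact order there.

Up to constant factors, no convex hypotheses are worse than large balls.

**Corollary 1.** *Let $\mathcal P_0,\mathcal P_1$ be nonempty convex sets of distributions dominated by a $\sigma$-finite measure $\mu$. Suppose $\rho(P_0,P_1)\ge\delta$ for all $P_i\in\mathcal P_i$, where $\delta\in(0,1)$.*

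*(a) For $k\ge2$ we have $S_k(\mathcal P_0,\mathcal P_1)\ge c\,\delta^{2k/(k-1)}$, with $c>0$ depending only on $f$. For each $k$ this order is attained by two balls on $k+1$ points.*

*(b) We have $L(\mathcal P_0,\mathcal P_1)\ge\psi\bigl(\delta^2/(2f(0))\bigr)$. As $\delta\downarrow0$ this bound is asymptotic to $c_1f(0)^{-2}\delta^4$, and the constant $c_1f(0)^{-2}$ is best possible.*

**Proof.** We use Fan's minimax theorem [3] in the following form. Let $X$ be compact and convex and let $Z$ be convex. If a real function $F$ on $X\times Z$ is concave and upper semicontinuous in the first variable and convex in the second, then $\max_X\inf_ZF=\inf_Z\max_XF$.

(a) We have
$$\Delta(P_0,P_1)=\max_{|h|\le1}\bigl\{2(P_1h-P_0h)-(P_0+P_1)h^2\bigr\}.$$
The expression in braces is affine in $(P_0,P_1)$. It is concave and weak\* upper semicontinuous on the unit ball of $L^\infty(\mu)$. Hence a single $h$ satisfies
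$$2(P_1h-P_0h)\ge W+\delta^2/\gamma_+,\qquad W=(P_0+P_1)h^2,$$
for all pairs. Lemma 2 with $n=\ell=k-1$ gives
$$I_f(KP_0,KP_1)\ge\gamma_-\,\delta^{2/(k-1)}\,\frac{(W+\delta^2/\gamma_+)^2}{8(W+2\delta^2)}\ge c\,\delta^{2k/(k-1)}.$$
For sharpness take $\eta^2\in(1-1/k,1)$ in part (ii) of the Theorem and use (2).

(b) Convexity gives $\psi(t)\le2f(0)|t|$, that is, $\varphi(x,y)\le f(0)|x-y|$. So every pair satisfies $\max_T(P_1T-P_0T)\ge d$, where $d=\delta^2/(2f(0))$. By the minimax theorem one test achieves this for all pairs. Lemma 1(c) gives $\int_0^1|H'|\,du=2\max H\ge d$, and Jensen's inequality gives $L\ge\psi(d)$.

For sharpness take a small $\varepsilon>0$ and the two segments
$$P_0^x=\bigl(\varepsilon x,\ (1-\varepsilon)x,\ 1-x,\ 0\bigr),\qquad P_1^y=\bigl(0,\ y,\ (1-\varepsilon)(1-y),\ \varepsilon(1-y)\bigr),$$
where $x,y\in[0,1]$. With $r=(y-x)^+$, the first, second and fourth coordinates give
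$$I_f(P_0^x,P_1^y)\ge f(0)\,\varepsilon(1-r)+\frac{\gamma_-r^2}2\ge f(0)\,\varepsilon-\frac{f(0)^2\varepsilon^2}{2\gamma_-}=:\delta^2 .$$
Put $\varepsilon'=\varepsilon/(2-\varepsilon)$. The pair $x=y=1$ shows $H(u)\le\varepsilon'u$, and the pair $x=y=0$ shows $H(u)\le\varepsilon'(1-u)$. Hence $|H'|\le\varepsilon'$ and
$$L\le\psi(\varepsilon')\sim c_1\varepsilon^2\sim c_1f(0)^{-2}\delta^4.\qquad\square$$

For simple hypotheses, applying different quantizers to different observations reduces the required sample size by at most a constant factor ([14]; see [9] for the adaptive case). For balls the saving can be a power of $\delta$.

**Corollary 2.** *Let $f,\eta,k,n$ be as in part (ii) of the Theorem, and let $\delta\downarrow0$. Independent observations from an unknown $P\in\mathcal B_0\cup\mathcal B_1$ are passed independently through quantizers fixed in advance. The ball containing $P$ is to be identified from the outputs with error probability at most $1/4$ for every such $P$.*

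*(a) If one $k$-quantizer is used for all observations, then $O(\delta^{-2-2/n})$ observations suffice for all centres, and this order is necessary for some.*

*(b) If the quantizers may differ, then $O(\delta^{-2}\log(1/\delta))$ observations and 2-quantizers suffice for all centres.*

**Proof.** (a) Use the output $Y$ of the quantizer in Lemma 3. By (8) its means over the two balls are separated by a gap of order $\delta^2$. By (3) and (7) its variance is $O(\delta^{2-2/n})$. Chebyshev's inequality gives sufficiency.

For the centres of Lemma 4, every $K$ admits a pair $P_i\in\mathcal B_i$ with $\Delta(KP_0,KP_1)=O(\delta^{2+2/n})$. The squared Hellinger distance is at most $\Delta$ and is subadditive on products. So the total variation distance between the two laws of $N$ outputs is at most $\sqrt{N\Delta(KP_0,KP_1)}$. It must be at least $1/2$, which gives necessity.

(b) Take the partition $J_1,\dots,J_\nu$ of Lemma 2 with $\nu=\lceil\log(1/\delta)\rceil$ in place of $n$, so that $\delta^{-2/\nu}\le e^2$. Let $G$ be as in the proof of Lemma 3. Split the observations into blocks of length $\nu$. To the $j$-th member of each block apply the 2-quantizer that Lemma 2 provides for $G\,1\{G\in J_j\}$.

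The sum of the outputs in a block has mean $PG$. The last summand in (3) occurs at most once per block, so by (7) the variance of the sum is at most
$$e^2P(G^2+\delta|G|+\delta^2)=O(\delta^2).$$
By (6) with $A=\Omega$, the means over the two balls are separated by at least $(1-\eta^2)\delta^2/(3\gamma_+)$. Chebyshev's inequality shows that $O(\delta^{-2})$ blocks suffice. $\square$
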